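# Finding Exact Local Minima Takes $(d/\varepsilon)^3$ Steps, Even After a Random Tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate local minimum of a second-order smooth function can be found in a number of steps that is essentially independent of the dimension $d$, but it may lie far from every true local minimum. A random linear term of size $\varepsilon$ removes all degenerate critical points, and we determine the cost of reaching a true local minimum once such a term is added and revealed to the algorithm. For $\varepsilon\le 1/d$ and $d\ge\mathrm{polylog}(1/\varepsilon)$, the cost is $\tilde\Theta(d^3/\varepsilon^3)$ oracle calls. Our main result is the lower bound, which holds for all randomized algorithms with access to derivatives of every order. It also shows that $\tilde\Omega(d^2)$ calls are needed when $\varepsilon$ is a constant.

# 1 Introduction

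Local minima are the usual target of non-convex optimization, yet the general guarantees concern a substitute. A point $x$ is an *$\varepsilon$-approximate local minimum* of $f:\mathbb R^d\to\mathbb R$ if
$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\varepsilon\,\mathbf I .$$
Cubic regularization finds such a point in $O(\varepsilon^{-3/2})$ iterations [16]. The FastCubic algorithm of Agarwal, Allen-Zhu, Bullins, Hazan and Ma [1] needs $\tilde O(\varepsilon^{-7/4})$ Hessian-vector products, which gives time nearly linear in $d$. As its authors point out, the output need not be near any local minimum unless $f$ satisfies a quantitative strict-saddle assumption.

Some assumption is unavoidable, since even recognizing a local minimum is NP-hard [15]. The hard examples are degenerate, however, and degeneracy is fragile. Consider the *tilted* function
$$f_\xi(x)\triangleq f(x)+\langle\xi,x\rangle,\qquad \xi\sim\mathcal N\big(0,\tfrac{\varepsilon^2}{d}\mathbf I\big),\tag{1.1}$$
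so that $\|\xi\|\approx\varepsilon$. By Sard's theorem, almost surely every critical point of $f_\xi$ is non-degenerate. Every local minimum of $f_\xi$ is also a $\|\xi\|$-approximate local minimum of $f$. One might therefore hope that, after a tilt, true local minima are about as cheap as approximate ones. We show that they are much more expensive, and by how much.

**Theorem** (informal). *Let $f$ be second-order smooth with quadratic growth, and suppose $\varepsilon\le1/d$ and $d\ge\mathrm{polylog}(1/\varepsilon)$. Given $\xi$, the worst-case number of oracle calls needed to find a local minimum of $f_\xi$ with constant probability is*
$$\tilde\Theta\big(d^3/\varepsilon^3\big).$$
*The lower bound holds even if the oracle returns all derivatives and the output only has to be within distance $1/\mathrm{polylog}(d/\varepsilon)$ of a local minimum. The upper bound uses two derivatives and reaches distance $\eta$ with $O(\log\log(1/\eta))$ further calls.*

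Section 2 gives the formal statements. The lower bound remains polynomial in $d$ for larger tilts, which rules out an analogue of FastCubic's dimension dependence.

**Corollary 1.1.** *For every constant $\varepsilon\in(0,1]$, finding a local minimum of $f_\xi$ requires $\tilde\Omega(d^2)$ oracle calls.*

| Paper | Output | Assumption | Number of calls |
|---|---|---|---|
| [16, 7] | $\varepsilon$-approximate local minimum | none | $\Theta(\varepsilon^{-3/2})$, second order |
| [1, 6] | $\varepsilon$-approximate local minimum | none | $\tilde O(\varepsilon^{-7/4})$, Hessian-vector |
| [6] | local minimum | $\beta$-strict saddle | $\tilde O(\beta^{-7/2})$, Hessian-vector |
| **Theorem 1** | local minimum | tilt of size $\varepsilon$ | $\tilde\Omega(\min\{d^3/\varepsilon^3,\,d^2/\varepsilon^4\})$, any order |
| **Theorem 2** | local minimum | tilt of size $\varepsilon$ | $O(d^3/\varepsilon^3)$, second order |

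Table 1: Approximate and exact local minima. Smoothness and growth parameters are constants, and the dependence on $\eta$ is omitted.

Two gaps remain. For $\varepsilon>1/d$, the bounds differ by a factor $\tilde O(d\varepsilon)$. If $\xi$ is hidden from the algorithm, the lower bound still applies and the exponent $3$ of $1/\varepsilon$ is still tight, but our upper bound becomes $O(d^{9/2}/\varepsilon^3)$ (Appendix C).

## 1.1 Related work

**Algorithms for True Local Minima.** Under strict-saddle assumptions, true local minima can be approached in polynomial time [10], and at a linear rate when they are well conditioned [6, 12]. A tilt gives such an assumption only qualitatively. Without assumptions there are hardness results for local minima [15, 2] and for second-order stationary points at high precision [14].

**Oracle Lower Bounds.** Carmon et al. [7] proved that $\varepsilon^{-3/2}$ is optimal for approximate critical points. We use their notion of a robust zero-chain. The first-order rate $\varepsilon^{-7/4}$ was recently shown to be optimal [20, 19], and finite sums are treated in [22]. Low-dimensional lower bounds appear in [18, 4, 21].

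The closest construction to ours is that of Arjevani et al. [3]. Their chain has a Hessian eigenvalue below $-\gamma$ at every unfinished point, which gives a lower bound of order $\gamma^{-3}$. We borrow this idea. Their chain spends one dimension per link, so it cannot give a bound that exceeds the dimension.

**Smoothed Analysis.** Perturbing a worst-case instance is the framework of Spielman and Teng [17]. See [11] for combinatorial local search and [8] for standard continuous methods. Our upper bound follows a solution along a path of random instances, as in the analyses of the shadow-vertex method [17] and of polynomial homotopies [5].

## 1.2 Our Techniques

Write $\sigma=\varepsilon/\sqrt d$ for the size of one coordinate of $\xi$. The proof rests on four observations.

The *first observation* is that a tilt does not change the Hessian. If every point that an algorithm can reach has curvature $-\gamma$ in some direction, then none of these points is a local minimum, whatever $\xi$ is. The difficulty is that $f$ must also confine the minimizers of $f_\xi$ to a bounded region. The convexity needed for this can erase the negative curvature.

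The *second observation* is that a chain of $\tilde\Omega(\gamma^{-3})$ such links fits into $O(\log^2(1/\gamma))$ coordinates. We arrange the links as a binary counter, in the spirit of Klee and Minty [13]. Each carry replaces the instance on the lower digits by an independent one. Confining one coordinate against the tilt costs curvature about $\sigma$, so this step alone gives $\tilde\Omega(\sigma^{-3})$.

The *third observation* gains another factor $d^{3/2}$. Suppose the minimizer of a tilted convex function stays in the unit ball, and let $\mathbf H$ be the Hessian there. Gaussian integration by parts gives
$$\mathbb E\,\mathrm{tr}\,\mathbf H^{-1}\le\sqrt d/\sigma=d/\varepsilon .\tag{1.2}$$
A round bowl spreads this trace evenly over all directions. We build a convex function that puts a $1/\mathrm{polylog}$ fraction of the bound on *one* direction, which depends on $\xi$. It is the convex conjugate of the free energy of Derrida's random energy model [9]. Moving along this direction changes the norm of the variable. We can therefore use that norm as a coordinate of the counter and take $\gamma\approx\varepsilon/d$.

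The *fourth observation* is that (1.2) has an algorithmic counterpart without convexity. If cubic regularization runs while the tilt performs a stationary random walk, then every nearly flat direction produces a decrease in value. The total decrease is limited, so most iterates have curvature $\Omega(\varepsilon/d)$. This gives the matching upper bound.

# 2 Preliminaries and Main Theorems

Norms are Euclidean for vectors and operator norms for matrices and tensors. The letter $C$ denotes an absolute constant that may change between uses.

**Definition 2.1.** *The class $\mathcal F_d(L,L_2,D,R)$ consists of the twice differentiable $f:\mathbb R^d\to\mathbb R$ such that, for all $x$ and $y$,*
$$\|\nabla^2f(x)\|\le L_2,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\tag{2.1}$$
$$f(x)\ge f(0)-D+D\|x\|^2/R^2 .\tag{2.2}$$

Condition (2.1) is the assumption of [1]. Condition (2.2) ensures that $f_\xi$ has a local minimum. It holds, for example, for a non-negative loss with weight decay.

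The function $f$ is fixed first, and then $\xi$ is drawn as in (1.1). An algorithm receives $\xi$ and makes adaptive calls at points of its choice. A *second-order oracle* returns the value, gradient and Hessian of $f$. A *full oracle* returns the derivatives of every order.

## 2.1 Main Results

> **Theorem 1** (lower bound). *There are absolute constants $C_0,R_0$ with the following property. Let $d\ge2$, $\varepsilon\in(0,1]$ and $M=\lceil C_0\log(d/\varepsilon)\rceil$, and suppose $d\ge M^{400}$. For every randomized algorithm that makes at most*
> $$M^{-260}\min\Big\{\frac{d^3}{\varepsilon^3},\ \frac{d^2}{\varepsilon^4}\Big\}$$
> *calls to a full oracle, there is a $C^\infty$ function $f\in\mathcal F_d(1,1,1,R_0)$ such that, with probability at least $9/10$, the output is at distance at least $M^{-6}$ from every point $x$ with $\nabla f_\xi(x)=0$ and $\nabla^2f_\xi(x)\succeq0$.*

> **Theorem 2** (upper bound). *Let $f\in\mathcal F_d(L,L_2,D,R)$, $0<\varepsilon\le\min\{D/R,LR^2\}$, $p\in(0,1)$ and $\eta>0$. Put $\mu=p\varepsilon/(800dR)$. Algorithm 1 makes*
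> $$O\Big(\frac{DL^2R^3}{p^4}\cdot\frac{d^3}{\varepsilon^3}+\log\log\big(4+\tfrac{\mu}{L\eta}\big)\Big)$$
> *calls to a second-order oracle. With probability at least $1-p$, its output is within distance $\eta$ of a local minimum $x^*$ of $f_\xi$ with $\nabla^2f(x^*)\succeq\frac\mu2\mathbf I$.*

Both probabilities are over $\xi$ and the algorithm's coins. The powers of $M$ are not optimized.

# 3 Our Hard Instance

The instance has two ingredients. The first is the counter, which enters $f$ with a minus sign.

**Main Lemma 1** (counter). *There is an absolute constant $C_1\ge 2$ such that the following holds. Let $K\ge1$ and $M\ge C_1K$ be integers, let $0<w_K\le1$, and put $w_k=2^{(k-K)/3}w_K$ and $J=2^{K+1}-2$. Divide the coordinates of $y\in\mathbb R^{2KM}$ into levels $1,\dots,K$ of equal size. There are independent random keys $b_1,\dots,b_J$, continuous scores $S_i(y)$ determined by $b_i$, and a $C^\infty$ function $Q:\mathbb R^{2KM}\to[0,2Kw_K^3]$ determined by the keys, such that:*

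(a) *A partial derivative of $Q$ of order $r\in\{1,2,3\}$ whose lowest coordinate is at level $k$ has absolute value at most $Mw_k^{3-r}$. The score $S_J$ is $(M/w_K)$-Lipschitz.*

(b) *If $S_J(y)<0.7$, then some coordinate $l$, at some level $k$, has $\partial_l^2Q(y)\ge4w_k/M$.*

(c) *For each $i$, there is a $C^\infty$ function $Q^{[i]}$, determined by $b_1,\dots,b_i$, that equals $Q$ wherever $S_i,\dots,S_J$ are all at most $0.5$.*

(d) *For each fixed $y$ and $i$, $\Pr[S_i(y)\ge0.4]\le e^{-M/200}$.*

The second ingredient confines a coordinate at very little cost in curvature. Define $Y(u)=\sqrt{1+\|u\|^2}$. It satisfies $\|\nabla Y\|\le1$, $\|\nabla^2Y\|\le1$ and $\|\nabla^3Y\|\le C$.

**Main Lemma 2** (soft coordinate). *For all sufficiently small $\delta>0$ and all $n\ge\delta^{-8}$, there are a $C^\infty$ convex function $V:\mathbb R^n\to\mathbb R$ and a set $\mathcal Z\subseteq\{z:\|z\|\le1.1\sqrt n\}$ of standard Gaussian measure at least $1-6\delta$, such that:*

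(a) *$V(0)-\inf V\le2\delta^{-3}\sqrt n$, $\ \|\nabla^2V\|\le\delta^{-3}\sqrt n$, and $\|\nabla^3V\|\le3\delta^{-6}n^{3/2}$.*

(b) *If $\|u\|>2$, then $\langle\nabla V(u),u\rangle>2\sqrt n\,\|u\|$.*

(c) *If $z\in\mathcal Z$ and $\|\nabla V(u)-z\|\le\delta/(20\sqrt n)$, then some vector $v$ satisfies*
$$\langle\nabla Y(u),v\rangle=1,\qquad\|v\|\le\delta^{-14},\qquad v^\top\nabla^2V(u)\,v\le\delta^{-17}/\sqrt n .$$

**Parameters.** Take $d,\varepsilon,M$ as in Theorem 1. By increasing $C_0$, we may assume that $M$ exceeds any given absolute constant. Put
$$\sigma=\varepsilon/\sqrt d,\qquad\bar\sigma=M^{24}\sigma,\qquad\delta=M^{-3},\qquad n=\big\lfloor\min\{d/M^2,\ \bar\sigma^{-2/3}\}\big\rfloor .$$
Since $d\ge M^{400}$,
$$\bar\sigma\le M^{-176},\qquad n\ge M^{100},\qquad\bar\sigma n^{3/2}\le1 .\tag{3.1}$$
Let $w_K=M^{-2}$, and let $K$ be the largest integer for which
$$w_1=2^{(1-K)/3}M^{-2}\ge M^{52}\bar\sigma/\sqrt n .\tag{3.2}$$
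By (3.1), $K\ge2$ and $2^{K-1}\le\sigma^{-4}$. Hence $K\le8\log(d/\varepsilon)\le8M/C_0$, and Main Lemma 1 applies. Maximality of $K$ gives
$$J-1\ge2^K>\frac{n^{3/2}}{M^{162}\bar\sigma^3}\ge M^{-260}\,\frac{\min\{d^{3/2},\sigma^{-1}\}}{\sigma^3}=M^{-260}\min\Big\{\frac{d^3}{\varepsilon^3},\frac{d^2}{\varepsilon^4}\Big\}.\tag{3.3}$$

**The function.** The counter has $2KM\le M^2$ coordinates. Each coordinate $y_l$ gets its own variable $u_l$ and a penalty $P_l(u_l)$. If $l$ is at level $k$, we make it

- *plain* when $w_k\ge M^2\bar\sigma$: then $u_l\in\mathbb R$, $\ y_l=u_l$, and $P_l=w_ku_l^2/M$;
- *soft* when $w_k<M^2\bar\sigma$: then $u_l\in\mathbb R^n$, $\ y_l=Y(u_l)$, and $P_l=\bar\sigma V(u_l)$.

The vector $u=(u_l)_l$ has dimension at most $M^2n\le d$. Define
$$\bar f(u)=-Q(y(u))+\sum_lP_l(u_l).$$
Write $x=(x',x'')\in\mathbb R^d$, where $x'$ has the dimension of $u$. Fix a $C^\infty$ convex non-decreasing function $\omega$ with $\omega(t)=0$ for $t\le1$ and $\omega(t)=t-2$ for $t\ge3$. Our hard instance is
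$$f(x)=M^{-26}\bar f(M^2x')+c_0\big(\omega(\|x'\|^2)+\|x''\|^2\big).\tag{3.4}$$
Here $c_0\le1/4$ is an absolute constant, chosen so that the second and third derivatives of the last term have norm at most $1/2$. Set $R_0=c_0^{-1/2}$.

**Roadmap.** Section 4 derives Theorem 1 from the two main lemmas, which are proved in Sections 5 and 6. Section 7 proves Theorem 2. Two calculations are deferred to Appendices A and B.

# 4 Main Lemmas 1 and 2 imply Theorem 1

**Lemma 4.1.** *For every choice of keys, $f\in\mathcal F_d(1,1,1,R_0)$.*

*Proof.* By Main Lemma 1(a), the entries of $\nabla^rQ$ are at most $M$ in absolute value for $r=1,2,3$. There are at most $M^2$ coordinates, so $\|\nabla^rQ\|\le M^4$. The $y_l$ depend on disjoint variables, so the map $u\mapsto y(u)$ is $1$-Lipschitz and its second and third derivatives have norm at most $C$. Thus those of $Q\circ y$ have norm at most $CM^4$.

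The penalties also depend on disjoint variables. By Main Lemma 2(a) and (3.1), the second and third derivatives of their sum have norm at most $3M^{18}$. Hence $\|\nabla^2\bar f\|,\|\nabla^3\bar f\|\le M^{19}$. The scaling in (3.4) reduces both bounds to at most $1/M$, which proves (2.1).

Finally,
$$\bar f(0)-\inf\bar f\le2KM^{-6}+2M^{11}\bar\sigma\sqrt n\le2 .$$
Since $\omega(t)\ge t-2$, we get $f(x)-f(0)\ge-2M^{-26}-2c_0+c_0\|x\|^2\ge-1+\|x\|^2/R_0^2$. □

Let $\xi_l$ be the part of $\xi$ in the coordinates of $u_l$, and put $z_l=-\xi_l/\sigma$, which is standard Gaussian. Call $\xi$ *typical* if $|z_l|\le M$ for every plain $l$ and $z_l\in\mathcal Z$ for every soft $l$. By a union bound, $\xi$ is typical with probability at least $1-6\delta M^2\ge19/20$.

**Lemma 4.2.** *Suppose $\xi$ is typical, $\nabla f_\xi(x)=0$ and $\nabla^2f_\xi(x)\succeq0$. Then $u=M^2x'$ satisfies $S_J(y(u))\ge0.7$.*

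*Proof.* With $x''$ fixed, $M^{26}f_\xi$ equals a constant plus
$$\bar F(u)=\bar f(u)-\bar\sigma\sum_l\langle z_l,u_l\rangle+M^{26}c_0\,\omega(\|u\|^2/M^4).$$
The gradient of the last term is $\nu u$ for some $\nu\ge0$. Stationarity in $u_l$ therefore reads
$$\nabla P_l(u_l)+\nu u_l=\bar\sigma z_l+\partial_lQ\cdot\nabla y_l(u_l),\qquad|\partial_lQ|\le Mw_k^2,\tag{4.1}$$
where $k$ is the level of $l$.

We first show that the $\omega$ term is inactive. For plain $l$ we have $M^2\bar\sigma\le w_k\le M^{-2}$, so
$$(2w_k/M+\nu)|u_l|\le M\bar\sigma+Mw_k^2\le2w_k/M .$$
Hence $|u_l|\le1$. For soft $l$, equation (4.1) becomes
$$\nabla V(u_l)+\frac{\nu}{\bar\sigma}u_l=z_l',\qquad\text{where}\quad\|z_l'-z_l\|\le\frac{Mw_k^2}{\bar\sigma}\le M^5\bar\sigma\le\frac{\delta}{20\sqrt n}.\tag{4.2}$$
Take the inner product with $u_l$. Since $\|z_l'\|\le2\sqrt n$, Main Lemma 2(b) gives $\|u_l\|\le2$. Therefore $\|u\|\le2M<M^2$. The $\omega$ term vanishes near $u$, and $\nu=0$.

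Now suppose $S_J(y(u))<0.7$. Main Lemma 1(b) gives a coordinate $l$, at a level $k$, with $\partial_l^2Q\ge4w_k/M$. For a direction $v$ in the variable $u_l$ with $\langle\nabla y_l,v\rangle=1$,
$$v^\top\nabla^2\bar F\,v=v^\top\nabla^2P_l\,v-\partial_l^2Q-\partial_lQ\cdot v^\top\nabla^2y_l\,v .\tag{4.3}$$
If $l$ is plain, take $v=1$. Then (4.3) is at most $-2w_k/M$.

If $l$ is soft, then (4.2) with $\nu=0$ allows us to take $v$ from Main Lemma 2(c). By (3.2), the first term of (4.3) is at most $M^{51}\bar\sigma/\sqrt n\le w_k/M$. Since $w_k\le M^{-174}$, the last term is at most $M^{85}w_k^2\le w_k/M$ in absolute value. Again (4.3) is at most $-2w_k/M$.

Both cases contradict $\nabla^2f_\xi(x)\succeq0$. □

**Lemma 4.3.** *Fix $\xi$ and a deterministic algorithm that makes at most $J-1$ calls to a full oracle. With probability at least $19/20$ over the keys, its output $x$ satisfies $S_J(y(M^2x'))<0.4$.*

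*Proof.* Pad the run to exactly $J-1$ calls, and regard the output as the $J$-th point. Let $f^{[t]}$ be (3.4) with $Q^{[t]}$ in place of $Q$. Consider a modified run in which the $t$-th call is answered using $f^{[t]}$. If the algorithm is undefined on the resulting answers, let it choose the point $0$.

The $t$-th point of the modified run depends only on $b_1,\dots,b_{t-1}$. By Main Lemma 1(d), each of the scores $S_t,\dots,S_J$ at that point is at least $0.4$ with probability at most $e^{-M/200}$. The probability that this happens for some point and some such score is at most
$$J^2e^{-M/200}\le4^{K+1}e^{-M/200}\le1/20,$$
provided $C_0$ is large.

Outside this event, continuity and Main Lemma 1(c) show that $f=f^{[t]}$ in a neighborhood of the $t$-th point, for every $t$. All derivatives agree there, so by induction the modified run is the true run. The case $t=J$ is the claim. □

*Proof of Theorem 1.* By (3.3), the algorithm makes at most $J-1$ calls. Draw the keys independently of $\xi$ and of the algorithm's coins. With probability at least $9/10$, the tilt is typical and the conclusion of Lemma 4.3 holds.

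In that event, the last score is below $0.4$ at the output. By Lemma 4.2, it is at least $0.7$ at every point with zero gradient and positive semidefinite Hessian. As a function of $x$, this score is $M^5$-Lipschitz, so the distance between the output and any such point is at least $0.3M^{-5}\ge M^{-6}$.

By averaging, some fixed choice of keys achieves probability at least $9/10$. Lemma 4.1 completes the proof. □

# 5 The Counter: Proof of Main Lemma 1

Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ of period $1$ that equals $(2t-1)^2$ on $[0.02,0.98]$ and is at least $0.9$ on the rest of the period. Its mean is below $0.35$, and
$$\phi(t)<0.9\quad\Longrightarrow\quad\phi''(t)=8\ \text{ and }\ |\phi'(t)|\le4 .\tag{5.1}$$

Split each level into a *switch block* and an *exit block*, each with $M$ coordinates. A key for a block at level $k$ is a uniformly random $b\in[0,1]^M$, and its score is
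$$\frac1M\sum_{l\in\text{block}}\phi\big(y_l/w_k-b(l)\big).$$
Many keys will share one block. Hoeffding's inequality gives part (d). A score at level $k$ is $(C/w_k)$-Lipschitz, which gives the last statement of (a).

Fix a $C^\infty$ non-decreasing function $\Psi$ that is $0$ on $(-\infty,0.6]$ and $1$ on $[0.7,\infty)$. For $S,\chi\in[0,1]$, define the gate
$$G(S,\chi)=S\,\big[\chi+(1-\chi)\Psi(S+0.1)\big]\in[0,1].$$
It has three properties:

- $G(S,\chi)=S$ if $\chi=1$ or $S\ge0.6$;
- $G(S,\chi)=0$ if $\chi=0$ and $S\le0.5$;
- $G$ is affine in $\chi$, with slope in $[0,1]$.

Put $a_k=w_k^3$ and $H_k=2ka_k$ for $k\ge0$. Then $a_k=2a_{k-1}$ and $H_k=2H_{k-1}+2a_k$.

We define random functions $Q_k$ and $\chi_k$ of the first $k$ levels, where $\chi_k$ signals completion. Start with $Q_0=0$ and $\chi_0=1$. For $k\ge1$, take two independent copies $(Q',\chi')$ and $(Q'',\chi'')$ of $(Q_{k-1},\chi_{k-1})$ *on the same coordinates*. Draw fresh keys for the switch and exit blocks of level $k$, with scores $S$ and $E$, and set
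$$\begin{aligned}Q_k&=(1-\Psi(S))\,Q'+a_kG(S,\chi')+\Psi(S)\,\big[H_{k-1}+Q''+a_kG(E,\chi'')\big],\\ \chi_k&=\Psi(E).\end{aligned}\tag{5.2}$$
Completing the first copy exposes the switch key. Matching that key replaces the first copy by the second. Completing the second copy exposes the exit key.

We order the keys accordingly: first copy, switch, second copy, exit. By induction, there are $2^{k+1}-2$ keys and $0\le Q_k\le H_k$. Let $Q=Q_K$, so that $\chi_K=\Psi(S_J)$. The derivative bounds in (a) are proved in Appendix A.

**Proof of (b).** We prove a stronger statement by induction on $k$.

**Claim 5.1.** *If $\chi_k(y)<1$ and $c\in[0,2a_k]$, then some coordinate $l$, at a level $j\le k$, satisfies $\partial_l^2(Q_k+c\chi_k)(y)\ge4w_j/M$. For $k\ge1$, the same conclusion holds under the weaker hypothesis $E(y)<0.7$.*

*Proof.* The case $k=0$ is vacuous. Let $k\ge1$ and $E<0.7$. We distinguish four cases.

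*Case 1: $S<0.6$ and $\chi'<1$.* Here $\Psi(S)=0$. As a function of the lower levels, $Q_k+c\chi_k$ is a constant plus $Q'+c'\chi'$, with $0\le c'\le a_k=2a_{k-1}$. Apply the induction hypothesis.

*Case 2: $S\ge0.7$, $E<0.6$ and $\chi''<1$.* Here $\Psi(S)=1$, and $G(S,\chi')=S$ does not depend on $\chi'$. As a function of the lower levels, $Q_k+c\chi_k$ is a constant plus $Q''+c''\chi''$, with $0\le c''\le2a_{k-1}$. Apply the induction hypothesis.

*Case 3: $S<0.7$, and either $S\ge0.6$ or $\chi'=1$.* As a function of the switch block, $Q_k+c\chi_k$ is a constant plus
$$U(S)=a_kG(S,\chi')+B\,\Psi(S),\qquad B=H_{k-1}+Q''-Q'+a_kG(E,\chi'')\in[0,H_k].$$

*Case 4: $S\ge0.7$, and either $E\ge0.6$ or $\chi''=1$.* As a function of the exit block, $Q_k+c\chi_k$ is a constant plus $U(E)=a_kG(E,\chi'')+c\,\Psi(E)$, where $c\in[0,H_k]$.

In Cases 3 and 4, the gate has first derivative $1$ and second derivative $0$ in the score. Hence $U'\ge a_k$ and $|U''|\le CH_k\le CKa_k$ at the current point. The relevant score is below $0.7$, so some coordinate $l$ of the block has $\phi<0.9$. By (5.1),
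$$\partial_l^2(Q_k+c\chi_k)\ge\frac{1}{w_k^2}\Big(\frac{8U'}{M}-\frac{16|U''|}{M^2}\Big)\ge\frac{4a_k}{Mw_k^2}=\frac{4w_k}{M},$$
provided $C_1$ is large. □

Taking $k=K$ and $c=0$ gives (b).

**Proof of (c).** We use induction on $k$. Suppose that key $i$ and all later keys have score at most $0.5$.

- If key $i$ belongs to the first copy, then $\chi'=0$ and $S\le0.5$. Thus $Q_k=Q'$, and we take $Q'^{[i]}$.
- If it is the switch key, then $\Psi(S)=0$. Thus $Q_k=Q'+a_kG(S,\chi')$, which involves no later key.
- If it belongs to the second copy, then $\chi''=0$ and $E\le0.5$. In (5.2), replace $Q''$ by its truncation at that key and delete the term $G(E,\chi'')$.
- If it is the exit key, take $Q_k$ itself. □

# 6 The Soft Coordinate: Proof of Main Lemma 2

Set
$$N=\lceil e^{\delta^7n}\rceil,\qquad\ell=\log N,\qquad\beta=5\sqrt\ell,\qquad\lambda=\delta^3/\sqrt n .$$
For small $\delta$, we have $\ell\ge1/\delta$ and $\delta^4\sqrt n\le\beta\le\sqrt n$. Given vectors $c_1,\dots,c_N\in\mathbb R^n$, define
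$$\Lambda(q)=\frac1\beta\log\sum_ie^{\beta\langle c_i,q\rangle}+\frac\lambda2\|q\|^2,\qquad\alpha_i(q)=\frac{e^{\beta\langle c_i,q\rangle}}{\sum_je^{\beta\langle c_j,q\rangle}} .$$
We need nearly orthogonal vectors for which the two largest weights are usually substantial and unequal. Appendix B shows that random vectors work.

**Claim 6.1.** *There are vectors with $|\langle c_i,c_j\rangle-\mathbf 1_{i=j}|\le\delta^3$ for all $i,j$, and a set $\mathcal Z$ of standard Gaussian measure at least $1-6\delta$, such that every $z\in\mathcal Z$ satisfies $\|z\|\le1.1\sqrt n$ and has indices $i,j$ with*
$$\alpha_i(z)\ge\delta/2,\qquad\delta^6\le\alpha_j(z)/\alpha_i(z)\le1-\delta .$$

Fix these vectors, and note that $\|c_i\|\le1.1$. Let
$$V(u)=\sup_q\big\{\langle u,q\rangle-\Lambda(q)\big\}.$$
Since $\Lambda$ is smooth and strongly convex, $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^n$, and $V$ is smooth and convex.

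Write $q=\nabla V(u)$. Let $c$ be a random vector equal to $c_i$ with probability $\alpha_i(q)$, and let $\bar c=\mathbb Ec$. Then
$$u=\bar c+\lambda q,\qquad\nabla^2V(u)=\mathbf A^{-1},\qquad\mathbf A\triangleq\nabla^2\Lambda(q)=\beta\,\mathrm{Cov}(c)+\lambda\mathbf I .\tag{6.1}$$

**Proof of (a).** We have $\inf V=-\Lambda(0)=-\ell/\beta\ge-1/\lambda$. Also $\Lambda(q)\ge-1.1\|q\|+\frac\lambda2\|q\|^2$ for all $q$, so $V(0)=-\inf\Lambda\le1/\lambda$. This proves the first bound, and (6.1) proves the second.

For the third, let $v$ be a unit vector and $a=\mathbf A^{-1}v$. Differentiating (6.1) gives
$$\big|\nabla^3V(u)[v,v,v]\big|=\beta^2\big|\mathbb E\langle c-\bar c,a\rangle^3\big|\le2.2\,\beta\,\|a\|\;a^\top\mathbf Aa\le\frac{2.2\,\beta}{\lambda^2}\le3\delta^{-6}n^{3/2}.$$
This suffices because the norm of a symmetric tensor is attained on equal arguments.

**Proof of (b).** By (6.1), $\langle q,u\rangle\ge\|u\|(\|u\|-1.1)/\lambda$. For $\|u\|>2$, this exceeds $2\sqrt n\|u\|$.

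**Proof of (c).** Let $i,j$ be the indices given by Claim 6.1 for $z$. Since $\|q-z\|\le\delta/(20\beta)$, passing from $z$ to $q$ changes each exponent by at most $\delta/16$. Each weight, and each ratio of weights, changes by a factor of at most $e^{\delta/8}$. At $q$ we therefore have
$$\alpha_i\ge\delta/4,\qquad\alpha_j\ge\delta^7/4,\qquad\alpha_i-\alpha_j\ge\delta^2/8 .$$

We also have $\|q\|\le1.2\sqrt n$. By (6.1) and near-orthogonality, $\|u\|\le2$ and $|\langle c_k,u\rangle-\alpha_k|\le3\delta^3$ for every $k$. Thus $e\triangleq\nabla Y(u)=u/\sqrt{1+\|u\|^2}$ satisfies
$$\langle c_i-c_j,e\rangle\ge\frac{\delta^2/8-6\delta^3}{\sqrt5}\ge\frac{\delta^2}{25}.$$
It follows that
$$e^\top\mathbf Ae\ge\beta\,\mathrm{Var}\langle c,e\rangle\ge\beta\,\alpha_i\alpha_j\langle c_i-c_j,e\rangle^2\ge\beta\delta^{12}/10^4\ge\beta\delta^{13}.$$

Take $v=\mathbf Ae/(e^\top\mathbf Ae)$. Then $\langle e,v\rangle=1$. Since $\|\mathbf A\|\le2\beta$, we have $\|v\|\le2\delta^{-13}\le\delta^{-14}$. Finally,
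$$v^\top\nabla^2V(u)\,v=\frac1{e^\top\mathbf Ae}\le\frac{\delta^{-13}}\beta\le\frac{\delta^{-17}}{\sqrt n}.\qquad\square$$

# 7 The Matching Algorithm for Theorem 2

The algorithm generates a random path of tilts that ends at $\xi$. It takes one step of cubic regularization for each earlier tilt on the path, and finishes with Newton's method.

---
**Algorithm 1** TiltedCubic$(f,\xi,\varepsilon,p,\eta)$

1. Set $\mu=\frac{p\varepsilon}{800dR}$, $\ s=\frac{\mu^2}{L}$, $\ \theta=\frac{s\sqrt d}{\varepsilon}$, $\ \rho=\sqrt{1-\theta^2}$ and $T=\big\lceil\frac{800DL^2}{p\mu^3}\big\rceil$.
2. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and set $\xi_\tau=\xi$.
3. For $t=\tau-1,\dots,1$, draw $\xi_t\sim\mathcal N(\rho\,\xi_{t+1},s^2\mathbf I)$.
4. Set $x_1=0$. For $t=1,\dots,\tau-1$:
   - let $h$ minimize $m_t(h)=\nabla f_{\xi_t}(x_t)^\top h+\frac12h^\top\nabla^2f(x_t)h+\frac L6\|h\|^3$;
   - let $x_{t+1}$ be whichever of $x_t+h$ and $0$ has the smaller value of $f_{\xi_t}$.
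5. Starting from $x_\tau$, take $\lceil\log_2\log_2(4+\frac\mu{L\eta})\rceil$ Newton steps on $f_\xi$, projecting each onto the ball of radius $\frac\mu{2L}$ around $x_\tau$. Stop early if a Hessian is singular. Return the last point.
---

The assumption $\varepsilon\le LR^2$ gives $\theta\le1$, and the number of oracle calls is as stated.

For the analysis, consider the stationary sequence
$$\xi_0\sim\mathcal N\big(0,\tfrac{\varepsilon^2}d\mathbf I\big),\qquad\xi_t=\rho\,\xi_{t-1}+sz_t,$$
with independent standard Gaussians $z_t$. This sequence is reversible. Given $\tau$, the path in Algorithm 1 therefore has the law of its terms $\xi_1,\dots,\xi_\tau$. We may thus run step 4 on this sequence for $t=1,\dots,T$ and choose $\tau$ afterwards. In this view, $x_t$ and $\xi_{t-1}$ are independent of $z_t$.

Put $\Delta_t=-\min_hm_t(h)\ge0$ and $\Gamma=\mu^3/(64L^2)$.

**Lemma 7.1.** *If $\nabla^2f(x_t)\succeq\mu\mathbf I$ and $\Delta_t\le\Gamma$, then $f_{\xi_t}$ has a local minimum in the interior of the ball of radius $r=\mu/(2L)$ around $x_t$. On this ball, $\nabla^2f\succeq\frac\mu2\mathbf I$.*

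*Proof.* The Hessian bound follows from (2.1). Let $g$ and $\mathbf H$ be the gradient and Hessian of $f_{\xi_t}$ at $x_t$, and let $\|h\|=r$. The inequality $m_t(h/2)\ge-\Gamma$ gives
$$g^\top h\ge-2\Gamma-\tfrac14h^\top\mathbf Hh-\tfrac L{24}r^3 .$$
By Taylor's theorem,
$$f_{\xi_t}(x_t+h)-f_{\xi_t}(x_t)\ge-2\Gamma+\frac{\mu r^2}4-\frac{5Lr^3}{24}=\frac{\mu^3}{192L^2}>0 .$$
So the minimum over the ball is attained in its interior. □

**Lemma 7.2.** $\Pr[\lambda_{\min}(\nabla^2f(x_t))<\mu]\le2\Pr[\Delta_t>\Gamma]$.

*Proof.* Condition on everything before $z_t$, and suppose a unit vector $v$ has $v^\top\nabla^2f(x_t)v<\mu$. The number $\langle\nabla f_{\xi_t}(x_t),v\rangle$ is Gaussian with variance $s^2$, so its absolute value is at least $s/2$ with probability at least $1/2$. In that event, one of the steps $h=\pm\frac\mu{2L}v$ has
$$m_t(h)\le\Big(-\frac14+\frac18+\frac1{48}\Big)\frac{\mu^3}{L^2}<-\Gamma .\qquad\square$$

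**Lemma 7.3.** $\displaystyle\frac1T\sum_{t=1}^T\mathbb E\Delta_t\le\frac{2D}T+\frac{2s^2dR}\varepsilon$.

*Proof.* Taylor's theorem gives $\Delta_t\le f_{\xi_t}(x_t)-f_{\xi_t}(x_{t+1})$. Summing over $t$,
$$\sum_{t=1}^T\Delta_t\le f(0)-f_{\xi_T}(x_{T+1})+\sum_{t=2}^T\langle\xi_t-\xi_{t-1},x_t\rangle .$$
By (2.2), $\mathbb E[f(0)-\min f_{\xi_T}]\le D+\varepsilon^2R^2/(4D)\le2D$.

Step 4 ensures $f_{\xi_{t-1}}(x_t)\le f(0)$, so (2.2) also gives $\|x_t\|\le R+\|\xi_{t-1}\|R^2/D$. Since $z_t$ is independent of $x_t$ and $1-\rho\le\theta^2$,
$$\mathbb E\langle\xi_t-\xi_{t-1},x_t\rangle=-(1-\rho)\,\mathbb E\langle\xi_{t-1},x_t\rangle\le\theta^2\Big(\varepsilon R+\frac{\varepsilon^2R^2}D\Big)\le\frac{2s^2dR}\varepsilon .\qquad\square$$

**Final Proof of Theorem 2.** By Lemma 7.2, Markov's inequality and Lemma 7.3, the hypotheses of Lemma 7.1 fail at time $\tau$ with probability at most
$$\frac3T\sum_{t=1}^T\Pr[\Delta_t>\Gamma]\le384\Big(\frac{DL^2}{\mu^3T}+\frac{\mu dR}\varepsilon\Big)\le p .$$
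When they hold, let $x^*$ be the resulting local minimum of $f_\xi$. A Newton step from a point $x$ of the ball lands within distance $\frac L\mu\|x-x^*\|^2$ of $x^*$, and projection does not increase this distance. The initial distance is at most $\frac\mu{2L}$. After $k$ steps it is at most $\frac\mu L2^{-2^k}$, which is at most $\eta$ at the end of step 5. □

# Appendix

## A Derivative Bounds in Main Lemma 1(a)

Unroll (5.2) into a complete binary tree whose root is at level $K$. This gives $Q=\sum_v\pi_vq_v$. For a node $v$ at level $k$, with its own scores and the completion signals of its children,
$$q_v=a_kG(S,\chi')+\Psi(S)\big[H_{k-1}+a_kG(E,\chi'')\big].$$
The weight $\pi_v$ has one factor for each proper ancestor of $v$. The factor is $1-\Psi$ or $\Psi$ of that ancestor's switch score, according to whether $v$ lies in its first or second copy. Thus $q_v$ depends only on levels $k$ and $k-1$, and $\pi_v$ depends only on levels above $k$.

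For a partial derivative $\partial$ of order at most three, let $W(\partial)$ be the product of the widths $w_j$ of its coordinates, with multiplicity. The empty product is $1$. The chain rule gives
$$|\partial q_v|\le CH_k/W(\partial).$$

The factors of $\pi_v$ depend on different levels, so $\partial\pi_v$ is either zero or a product of derivatives of these factors. Sum its absolute value over all nodes at level $k$, working upward through the tree. At an undifferentiated level, the two factors sum to exactly $1$. At a differentiated level, their derivatives have total absolute value at most $C$ divided by the corresponding widths. At most three levels are differentiated, so
$$\sum_{v\text{ at level }k}|\partial\pi_v|\le C/W(\partial).$$

Now let $\partial$ have order $r\in\{1,2,3\}$ and lowest level $j$. Nodes above level $j+1$ contribute nothing to $\partial Q$. By the product rule,
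$$|\partial Q|\le\frac{C}{w_j^r}\sum_{k\le\min\{j+1,K\}}H_k\le\frac{CKa_j}{w_j^r}\le Mw_j^{3-r},$$
provided $C_1$ is large. □

## B Proof of Claim 6.1

Draw $c_1,\dots,c_N\sim\mathcal N(0,\mathbf I/n)$ and $z\sim\mathcal N(0,\mathbf I)$ independently. We show that all the required inequalities hold with probability at least $1-6\delta$. Averaging over the $c_i$ then proves the claim.

By Bernstein's inequality, near-orthogonality fails with probability at most $2N^2e^{-\delta^6n/C}\le\delta$. Except with probability $\delta$, the number $\varsigma=\|z\|/\sqrt n$ lies in $[0.9,1.1]$.

Given $z$, the numbers $\langle c_i,z\rangle/\varsigma$ are independent standard Gaussians. Relabel the vectors so that these numbers are $X_1\ge X_2\ge\cdots$. Except with probability $\delta$,
$$\sqrt\ell\le X_2\le X_1\le2\sqrt\ell .$$
Indeed, the upper bound fails with probability at most $1/N$. The number of values above $\sqrt\ell$ is binomial with mean at least $N^{1/3}$, so the lower bound fails with probability at most $CN^{-1/3}$ by Chebyshev's inequality.

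Let $\bar\Phi$ be the Gaussian tail function, and let $\mathsf h=-(\log\bar\Phi)'$ be the hazard rate. The hazard rate is increasing, and $x\le\mathsf h(x)\le x+1/x$ for $x>0$. On the events above,
$$2\,\mathsf h(X_1)\le\beta\varsigma\le6\,\mathsf h(X_2).$$
Put $U_i=\bar\Phi(X_i)$. We have $\log(U_i/U_1)=\int_{X_i}^{X_1}\mathsf h$ and $\alpha_i/\alpha_1=e^{-\beta\varsigma(X_1-X_i)}$. Therefore
$$\frac{\alpha_i}{\alpha_1}\le\Big(\frac{U_1}{U_i}\Big)^2\ \text{ for all }i,\qquad\frac{\alpha_2}{\alpha_1}\ge\Big(\frac{U_1}{U_2}\Big)^6 .\tag{B.1}$$

The $U_i$ are the increasing order statistics of $N$ independent uniform variables. The ratio $U_1/U_2$ is uniform on $[0,1]$, so it lies in $[\delta,1-\delta]$ except with probability $2\delta$.

Given $U_1$, the other variables, in random order, are independent and uniform on $[U_1,1]$. Each such variable $U$ has $\mathbb E[(U_1/U)^2\mid U_1]=U_1$. Hence
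$$\mathbb E\sum_i(U_1/U_i)^2=1+\frac{N-1}{N+1}<2 ,$$
and the sum is at most $2/\delta$ except with probability $\delta$.

On all these events, (B.1) gives $\alpha_1\ge\delta/2$ and $\delta^6\le\alpha_2/\alpha_1\le1-\delta$. The total failure probability is at most $6\delta$. □

## C Hidden Tilts

**Proposition C.1.** *Suppose the algorithm has a second-order oracle for $f_\xi$ but is not given $\xi$. Let $p\le1/3$ and $\varepsilon\le\min\{\sqrt p\,D/R,\ LR^2\}$. With probability at least $1-3p$, a point within distance $\eta$ of a local minimum of $f_\xi$ can be found with*
$$O\Big(\frac{DL^2R^3}{p^7}\cdot\frac{d^{9/2}}{\varepsilon^3}+\log\log(4+R/\eta)\Big)$$
*calls.*

*Proof.* Let $\sigma=\varepsilon/\sqrt d$ and $\varepsilon'=p\sigma$. Draw $\zeta\sim\mathcal N(0,\frac{\varepsilon'^2}d\mathbf I)$. Run Algorithm 1 on the function $f_\xi-\langle\zeta,\cdot\rangle=f_{\xi-\zeta}$ with the known tilt $\zeta$, using the parameters $\varepsilon'$, $3D/2$ and $\sqrt3R$.

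Success depends only on the pair $(\xi-\zeta,\zeta)$ and the algorithm's coins. The total variation distance between this pair and the independent pair $(\xi,\zeta)$ is at most $\mathbb E\|\zeta\|/\sigma\le p$.

For the independent pair, $\|\xi\|\le D/R$ except with probability $p$, by Markov's inequality. In that event $f_\xi$ satisfies (2.2) with parameters $3D/2$ and $\sqrt3R$, and Theorem 2 bounds the remaining failure probability by $p$. □
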